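# How Many Inequalities Decide Regularity and Well-posedness of the Dual Program for Convex Best C¹-spline Interpolation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Yang gave linear inequalities in the data under which the dual program for convex best C¹-spline interpolation is coercive. Their conditions for regularity, by contrast, have to be checked at the unknown solution. We determine the cost of expressing such conditions in the data. A *k-stage test* reads the signs of polynomials in the data in $k$ adaptively chosen batches, and its *degree* is the largest sum of the degrees in a batch. Let $n$ be the number of mesh intervals and $\rho=(n/\log_2 n)^{1/k}$. If $\rho\ge100$, every $k$-stage test that decides well-posedness, or regularity at a solution, on the equidistant mesh has degree greater than $n^{\rho/100}$. This holds even if the data satisfy the inequalities of Qi and Yang. Conversely, $n^{O(\rho)}$ linear inequalities per stage suffice on every mesh. On the equidistant mesh the optimal degree is therefore $2^{\Theta(n)}$ for one stage and $2^{\Theta(\sqrt{n\log n})}$ for two, and $\Theta(\log n)$ stages are necessary and sufficient for polynomial degree.

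**Key Words.** Convex best interpolation, splines, regularity, well-posedness, Newton method, algebraic decision trees.

**AMS Subject Classification.** 41A29, 65D15, 68Q17, 90C25

## 1 Introduction

Consider data $(x_i,y_i)$, $i=0,\dots,n$, with $x_0<\dots<x_n$ and $n\ge2$, and put
$$h_i:=x_i-x_{i-1},\qquad \tau_i:=(y_i-y_{i-1})/h_i,\qquad d_i:=12(\tau_{i+1}-\tau_i).$$
The convex best C¹-spline interpolant minimizes $\|s''\|_2$ over the convex cubic C¹ splines $s$ on this mesh with $s(x_i)=y_i$. It can be computed from the unconstrained dual program [2, 3]
$$\min_{p\in\mathbb R^{n-1}}\ L(p):=\frac1{12}\Big(\sum_{i=1}^n h_i\,q(p_i,p_{i-1})+d^Tp\Big),\tag{1}$$
where $p_0=p_n=0$ and $q$ is the convex C¹ function
$$q(a,b):=\begin{cases}a^2+ab+b^2&a\le0,\ b\le0,\\ (a/2+b)^2&a\ge0,\ a+2b\le0,\\ (a+b/2)^2&b\ge0,\ 2a+b\le0,\\ 0&a+2b\ge0,\ 2a+b\ge0.\end{cases}$$
Write $12\nabla L(p)=F(p)+d$. The map $F$ is piecewise linear, and Newton's method for (1) is
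$$p^+=p-V^{-1}(F(p)+d),\qquad V\in\partial_BF(p),\tag{2}$$
where $\partial_BF(p)$ is the set of limits of Jacobians of $F$ at points tending to $p$.

We use the terminology of Qi and Yang [12]. The map $F$ is *regular* at $p$ if all matrices in $\partial_BF(p)$ are nonsingular. The program is *well-posed* if it has a unique solution and all minimizing sequences converge to it. As $L$ is convex on a finite-dimensional space, this is equivalent to having a unique solution. An index $i\in\{1,\dots,n\}$ is *degenerate* for $p$ if $q(p_i,p_{i-1})=0$, and $p$ is *nondegenerate* if it has no such index.

Qi and Qi [11, Lem. 3.2] proved that $F$ is regular at every nondegenerate point. Regularity makes $L$ strongly convex near the point, so
$$\text{nondegenerate solution}\ \Longrightarrow\ F\text{ regular at a solution}\ \Longrightarrow\ (1)\text{ well-posed}.\tag{3}$$
Qi and Yang extended regularity to points with one degenerate index, and to points whose degenerate indices are suitably separated [12, Props. 3.4 and 3.6]. They also proved that $L$ is coercive whenever $d$ lies in the cone
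$$\mathcal D:=\{d>0:\ 2d_{i-1}>d_i,\ i=2,\dots,n-1\},$$
see [12, Prop. 4.1].

Membership in $\mathcal D$ can be read off the data, whereas the regularity conditions must be checked at a solution. One would like to complete the theory by a list of inequalities in $d$ that decides one of the properties in (3). We determine how large such a list must be, also when case distinctions are allowed.

**Definition 1.1.** Fix the mesh. A *$k$-stage test of degree at most $D$* is a finite rooted tree of depth at most $k$. Each inner vertex carries a finite list of real polynomials in $d$ whose degrees sum to at most $D$. The input $d$ starts at the root, and at each inner vertex the vector of signs ($-$, $0$ or $+$) of these polynomials selects a child. Each leaf carries an answer.

A Boolean combination of $D$ linear inequalities is thus a one-stage test of degree $D$. The cost of finding or evaluating the polynomials is not counted. Throughout, $\log=\log_2$ and
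$$\rho:=(n/\log n)^{1/k}.$$

Our main result, Prop. 3.5, concerns the mesh $h_i=1$ and data in $\mathcal D$. If $\rho\ge100$, a $k$-stage test that accepts all such data with a nondegenerate solution, and rejects all ill-posed ones, has degree greater than $n^{\rho/100}$. This applies to each property in (3) and to everything between them. Prop. 3.6 gives the same bound for identifying the quadratic piece of $L$ that contains the solution, even if errors on a null set are allowed and the Hessians at the solution have condition number at most 24. Conversely, Prop. 4.3 shows that on any mesh $n^{O(\rho)}$ linear forms per stage decide all properties in (3). The lower bound is therefore sharp up to an absolute constant in the exponent. It concerns degrees and stages, not sequential running time.

We know of no earlier lower bound on the size of such criteria. Definition 1.1 combines algebraic decision trees [1] with rounds of parallel comparisons as in Valiant [13]. The closest results we know are the parallel lower bounds of Mulmuley [9], Mulmuley and Shah [10] and Gajjar and Radhakrishnan [4] for flow and shortest path problems, which count breakpoints along a line of inputs. Counting along a line cannot give our bounds for fixed $k$: by Prop. 4.3 with $k=\lceil\log n\rceil$, the answer changes only $n^{O(\log n)}$ times on any line. We remove the stages one at a time instead, in the spirit of round elimination [8]. Infinitesimals have been used for decision tree bounds by Grigoriev, Karpinski and Vorobjov [5]. Counting flats in a hypersurface by differentiation and Bézout's theorem is an idea familiar from Guth and Katz [6].

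Sec. 2 reduces (1) near two particular data vectors to a tridiagonal system. Sec. 3 proves the lower bound and Sec. 4 the upper bound.

## 2 Elementary results

It is convenient to work with $u:=-p$. Put $\psi(t):=\max(2t,t/2)$ and $t_+:=\max(t,0)$. Differentiating $q$ on each of its pieces turns the optimality condition $F(p)=-d$ into
$$h_i\big(u_{i-1}+\psi(u_i)\big)_++h_{i+1}\big(\psi(u_i)+u_{i+1}\big)_+=d_i,\qquad i=1,\dots,n-1.\tag{4}$$
We call the numbers $u_i$ and $c_i:=\psi(u_{i-1})+u_i$ the *indicators* of $u$, and their sign vector the *pattern* of $u$. The index $i$ is nondegenerate if and only if $c_i>0$, and also if and only if $u_{i-1}+\psi(u_i)>0$.

**Lemma 2.1.** *Fix the mesh. The pattern of a solution determines whether it is nondegenerate, whether $F$ is regular at it, and whether it is the only solution.*

**Proof.** The pieces of $q$ form a fan in the plane. The signs of $u_{i-1},u_i,c_i$ determine the face whose relative interior contains $(p_i,p_{i-1})$. Hence the pattern determines the map $v\mapsto F(p+v)-F(p)$ near $v=0$, and so it determines $\partial_BF(p)$. At a solution it also determines $L(p+v)-L(p)$ near $v=0$. By convexity, $p$ is the only solution exactly when it is a strict local minimizer. □

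Let $g(t):=194t$ for $t\ge0$ and $g(t):=26t$ for $t\le0$. Given $N\ge2$ and a positively homogeneous function $g_N:\mathbb R\to\mathbb R$, define $\Phi:\mathbb R^N\to\mathbb R^{N+1}$, with $z_0:=0$, by
$$\Phi_0(z)=-z_1,\qquad \Phi_i(z)=g(z_i)-z_{i-1}-z_{i+1}\quad(0<i<N),\qquad \Phi_N(z)=g_N(z_N)-z_{N-1}.\tag{5}$$

**Lemma 2.2.** *Let all $h_i=1$ and $n\ge4N+7$. For each of the following statements there are a function $g_N$ and an affine map $E:\mathbb R^{N+1}\to\mathbb R^{n-1}$ with $E(0)\in\mathcal D$ for which it holds.*

*(i) For small $z$, the program with $d=E(\Phi(z))$ has a nondegenerate solution if $z_N>0$, and infinitely many solutions if $z_N<0$.*

*(ii) For $d$ near $E(0)$ the solution $p$ is unique, nondegenerate and continuous in $d$, and all eigenvalues of the matrices in $\partial_BF(p)$ lie in $[1/4,6]$. For small $z$ and $d=E(\Phi(z))$ we have $p_{n-3}=-z_N$.*

**Proof.** Put $\nu_i:=n-3-4(N-i)$ for $0\le i\le N$, so that $\nu_0\ge4$ and $\nu_N=n-3$. For $1\le j\le n-4$ let $\bar u_j=0$ if $j$ is one of the $\nu_i$, let $\bar u_j=4$ if $j+1$ is one of the $\nu_i$, and let $\bar u_j=2$ otherwise. The last three entries of $\bar u$ are $(-2,1,0)$ in case (i) and $(0,2,2)$ in case (ii).

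By (4), the corresponding data $\bar d$ begin with $10$, a possibly empty run of $12$'s, and $14,18,6$. They continue with copies of $10,14,18,6$, and end with
$$10,14,16,3,2,1\ \text{ in case (i)},\qquad 10,14,18,6,10,10\ \text{ in case (ii)}.$$
Thus $\bar d\in\mathcal D$. Define $E(x):=\bar d+\frac1{56}\sum_{i=0}^Nx_ie_{\nu_i}$, where the $e_j$ are the unit vectors.

For small $z$ we construct a solution $u=\bar u+v$. Let $v_j=0$ for $j<\nu_0$, let $v_{\nu_i}=z_i$, and for $0\le i<N$ let
$$(v_{\nu_i+1},v_{\nu_i+2},v_{\nu_i+3})=\tfrac1{56}\big(-15z_i-z_{i+1},\ 4z_i+4z_{i+1},\ -z_i-15z_{i+1}\big).$$
In the rows $j\le n-4$ of (4) both brackets are positive. If such a $j$ is not one of the $\nu_i$, the left side changes by $v_{j-1}+4v_j+v_{j+1}=0$. In row $\nu_i$, $i<N$, it changes by $\Phi_i(z)/56$, because $g(t)=112\psi(t)-30t$. The last three rows remain.

*Case (i).* For $z_N>0$ take $u_{n-2}=1-4z_N/15$ and $u_{n-1}=z_N/15$. Then $c_{n-2}=7z_N/30$ and $c_n=2z_N/15$, and the other $c_i$ are positive as well. For $z_N<0$ take
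$$u_{n-2}=1+t,\qquad u_{n-1}=-2t,\qquad\text{with any }0\le t\le|z_N|/2.$$
For both signs the left sides of the last two rows equal $2$ and $1$. Row $n-3$ changes by $\Phi_N(z)/56$, where $g_N$ has slope $391/15$ on the positive axis and $13$ on the negative axis. This proves (i).

*Case (ii).* Take $u_{n-2}=2-4z_N/15$, $u_{n-1}=2+z_N/15$ and $g_N(t)=112\psi(t)-449t/15$. Then all rows hold.

All points near $-\bar u$ are nondegenerate. The Jacobians of $F$ there are tridiagonal with off-diagonal entries $1$. Their diagonal entries are $4$, except that they may be $1$ at the $\nu_i$. So their eigenvalues are at most $6$. In the quadratic form, use $2|ab|\le\frac38a^2+\frac83b^2$ when $a$ is the coordinate at some $\nu_i$, and $2|ab|\le a^2+b^2$ for the other neighbouring pairs. This shows that the eigenvalues are at least $1/4$. Hence $L$ is strongly convex near $-\bar u$, which gives uniqueness and continuity for $d$ near $\bar d$. □

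## 3 Lower bound

By Lem. 2.2 it suffices to show that a test cannot find the sign of $z_N$ from $E(\Phi(z))$. We divide the coordinates of $z$ into levels of rapidly decreasing magnitude. Level $j$ will be chosen so that the outcome of stage $j$ does not depend on the choices made at later levels.

We begin with a group of $m$ coordinates that can take $m+1$ sign vectors while all but two of its data stay fixed.

**Lemma 3.1.** *For every $m\ge2$ there are numbers $a_2,\dots,a_{m-1}$ such that, for each $s\in\{0,\dots,m\}$, the system*
$$g(\zeta_i)-\zeta_{i-1}-\zeta_{i+1}=a_i,\qquad 1<i<m,$$
*has a solution with $\zeta_i>0$ for $i\le s$ and $\zeta_i<0$ for $i>s$.*

**Proof.** Put $\zeta_1(t)=t-1$, $\zeta_2(t)=t-2$ and $\zeta_{i+1}(t)=g(\zeta_i(t))-\zeta_{i-1}(t)-a_i$, with $a_i$ chosen so that $\zeta_{i+1}(i+1)=0$. By induction the slopes satisfy $\zeta'_{i+1}\ge26\zeta_i'-\zeta'_{i-1}\ge\zeta_i'\ge1$. Take $t=s+\frac12$. □

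Let integers $m_j\ge2$ and $b_j\ge1$ be given for $j=1,\dots,k$. A *gate of level $j$* is a run of $m_j$ consecutive indices. Let $B_0$ be empty, and let $B_j$ consist of $b_j+1$ copies of $B_{j-1}$ in a row, separated by $b_j$ gates of level $j$. We identify $B_k$ with $\{1,\dots,N-1\}$, so that
$$N-1=\sum_{j=1}^k b_jm_j\prod_{i=j+1}^k(b_i+1).\tag{6}$$
Each of these indices has the level of its gate. The indices $0$ and $N$ have level $k+1$.

The *ports* are $0$, $N$, and the first and last index of every gate. Let $X\subset\mathbb R^{N+1}$ be the space of vectors supported on the ports. Let $a^j\in\mathbb R^{N+1}$ carry the numbers of Lem. 3.1 at the inner indices of every gate of level $j$, and be zero elsewhere.

Fix $j\le k$, and suppose that slopes $\sigma_i\in\{26,194\}$ have been fixed at all indices of level less than $j$. Consider a vector $z\in\mathbb R^N$ that vanishes at all levels above $j$ and is nonzero at every index of level $j$. At these last indices let $\sigma_i$ be the slope of $g$ at $z_i$. Put
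$$(J_\sigma z)_i:=\sigma_iz_i-z_{i-1}-z_{i+1},\qquad 0\le i\le N,$$
where $z_{-1}=z_0=z_{N+1}=0$ and the first term is zero at levels above $j$. Call $z$ *admissible* if $J_\sigma z-a^j\in X$, and let
$$Z_j:=\{J_\sigma z-a^j:\ z\text{ admissible}\}\subset X.$$
We will show that $Z_j$ lies in no hypersurface of low degree.

A *frame* is a copy of $B_j$ together with its two outer neighbours. Since gates have at least two indices, the frames are disjoint. They contain all ports, and $Z_j$ is the Cartesian product of the corresponding sets for the individual frames. We therefore consider one frame. Write $m=m_j$, $b=b_j$, let $X'$ be its space of port vectors, and let $a$ be the restriction of $a^j$ to it.

A gate of level $j$ has $m+1$ *states*, namely the slope vectors belonging to the sign vectors of Lem. 3.1. These are totally ordered componentwise. A gate of lower level has just one state, its fixed slope vector. A state $s=(s_G)$ of the frame is a choice of a state for each gate $G$ in the copy of $B_j$. There are $(m+1)^b$ of them, and we write $J_s$ for the corresponding linear map.

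Consider the vectors $z$ supported on the copy of $B_j$ with $J_sz-a\in X'$. This condition is a three-term recurrence inside each gate. These vectors therefore form a product of affine planes, one for each gate. The map $J_s$ is injective, as one sees by reading its rows from left to right. Hence the vectors $J_sz-a$ form an affine subspace $\Lambda_s\subset X'$ of codimension two. Its direction space has the form
$$U_s=\sum_GU_G(s_G),\tag{7}$$
where the plane $U_G(s_G)$ depends only on the state of $G$.

By Lem. 3.1, the admissible $z$ with state $s$ form a nonempty open subset of the product of planes. Consequently a polynomial that vanishes on the frame's factor of $Z_j$ vanishes on every $\Lambda_s$.

**Lemma 3.2.** *The spaces $U_s$ are pairwise distinct. A nonzero linear functional on $X'$ vanishes on at most $m+1$ of them.*

**Proof.** Consider the sequences $y$ on the frame that satisfy
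$$y_{i-1}+y_{i+1}=\sigma_iy_i\tag{8}$$
at all indices of the copy of $B_j$, with the slopes of $s$. They form a plane and are orthogonal to the range of $J_s$. They are determined by their values at the ports, because the first two indices of the frame are ports. Their restrictions to the ports are therefore exactly the functionals vanishing on $U_s$.

Let $y\ne0$ solve (8). If $y_iy_{i+1}\le0$ and $y_{i+1}\ne0$, then $y_{i+2}/y_{i+1}>1$, and all later ratios exceed $1$ because all slopes exceed $2$. The same holds to the left. At an inner zero the two neighbours have opposite signs. So $y$ changes sign or vanishes at no more than one place. In particular, all gates but at most one have values of the same strict sign at their two ports, and then $y$ has this sign throughout the gate.

Suppose that solutions $y,y'$ for states $s,s'$ agree at the ports, and let $G$ be a gate at whose ports they have the same strict sign. They agree at both ends of $G$ and at both neighbours of $G$. Hence the following sum telescopes to zero:
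$$\sum_{i\in G}(\sigma_i-\sigma_i')y_iy_i'=\sum_{i\in G}\big[(y_{i-1}+y_{i+1})y_i'-(y'_{i-1}+y'_{i+1})y_i\big]=0.$$
All products $y_iy_i'$ are positive, and the states of $G$ are totally ordered. Thus $s_G=s_G'$.

A nonzero functional therefore determines the states of all gates but at most one, which proves the second claim. The solution starting with $1,1$ is positive and determines the states of all gates, which proves the first. □

We use Bézout's inequality in the following form [7]. The common zero set of two coprime complex polynomials of degrees $e$ and $e'$ has at most $ee'$ irreducible components, each of codimension two.

**Lemma 3.3.** *If $(m_j+1)^{b_j-1}>D^2$, then no nonzero polynomial on $X$ of degree at most $D$ vanishes on $Z_j$.*

**Proof.** If finitely many sets each lie in the zero set of no nonzero polynomial of degree at most $D$, then the same holds for their product, by treating one group of variables at a time. So it suffices to consider one frame.

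Suppose that a nonzero polynomial of degree at most $D$ vanishes on all $\Lambda_s$. We pass to complex scalars. Each $\Lambda_s$ lies in the zero set of an irreducible factor. Let $P$ be such a factor, of degree $e$. We claim that $P$ vanishes on at most $(m+1)e^2$ of the $\Lambda_s$.

*Case 1.* There is a gate $G$ such that, for each of its states $s_G$, some $v\in U_G(s_G)$ has directional derivative $\partial_vP\not\equiv0$.

This derivative has smaller degree than $P$, so the two are coprime. If $P$ vanishes on a space $\Lambda_s$ with this state at $G$, then so does $\partial_vP$, by (7). Thus $\Lambda_s$ is a component of $\{P=\partial_vP=0\}$. The $\Lambda_s$ are distinct by Lem. 3.2. Hence there are at most $e^2$ of them for each of the at most $m+1$ states of $G$.

*Case 2.* Every gate $G$ has a state $s_G^*$ such that $\partial_vP\equiv0$ for all $v\in U_G(s_G^*)$.

By (7), $P$ is then an irreducible polynomial on the quotient plane $X'/U_{s^*}$. If $P$ vanishes on $\Lambda_s$, the image of $\Lambda_s$ in this plane is a point or a line. If only points occur, then $U_s=U_{s^*}$, so $s=s^*$. If a line occurs, irreducibility forces $P$ to have degree one. The real and imaginary parts of its linear part then vanish on all the $U_s$ in question. By Lem. 3.2 there are at most $m+1$ of these.

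This proves the claim. Summing over the factors gives $(m+1)^b\le(m+1)D^2$, a contradiction. □

**Lemma 3.4.** *Suppose that $(m_j+1)^{b_j-1}>D^2$ for $j=1,\dots,k$. Let $\Phi$ be as in (5), let $E:\mathbb R^{N+1}\to\mathbb R^{n-1}$ be affine, and let $\xi\in\mathbb R^{n-1}$. For every $k$-stage test of degree at most $D$ there are arbitrarily small $z^+,z^-\in\mathbb R^N$ with $z_N^+>0>z_N^-$ such that*
$$E(\Phi(z^+))+\eta\xi\qquad\text{and}\qquad E(\Phi(z^-))+\eta\xi$$
*reach the same leaf for all sufficiently small $\eta>0$.*

**Proof.** By adding empty lists we may assume that all leaves have depth $k$. Order the field $K=\mathbb R(\varepsilon_1,\dots,\varepsilon_{k+2})$ so that each $\varepsilon_j$ is positive and smaller than every positive element of $\mathbb R(\varepsilon_1,\dots,\varepsilon_{j-1})$. The test can be run on inputs over $K$. Put $a^{k+1}=0$, and for real vectors $w^1,\dots,w^{k+1}\in X$ define
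$$d(w^1,\dots,w^{k+1}):=E\Big(\sum_{j=1}^{k+1}\varepsilon_j(a^j+w^j)\Big)+\varepsilon_{k+2}\,\xi.$$

We choose $w^1,\dots,w^k$ in turn so that the outcomes of the first $j$ stages do not depend on $w^{j+1},\dots,w^{k+1}$. Suppose that $w^1,\dots,w^{j-1}$ and the slopes at levels below $j$ have been chosen. The vertex visited at stage $j$ is then known. For each polynomial $P$ in its list consider
$$Q(w):=P\big(d(w^1,\dots,w^{j-1},w,0,\dots,0)\big),$$
a polynomial in $w\in X$ with coefficients in $K$. For any later choices, the value tested is $Q(w^j+w')$, where
$$w'=\sum_{i>j}(\varepsilon_i/\varepsilon_j)w^i$$
is infinitesimal and supported on the ports.

If $Q\equiv0$, this value is always zero. Otherwise, divide $Q$ by the largest absolute value of its coefficients, and replace each coefficient by the real number infinitely close to it. This gives a nonzero real polynomial $\bar Q$ with $\deg\bar Q\le\deg P$. If $\bar Q(w^j)\ne0$, then $Q(w^j+w')$ has the sign of $\bar Q(w^j)$ for every infinitesimal $w'$.

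The product of the $\bar Q$ over the list has degree at most $D$. By Lem. 3.3 it is nonzero at some point $w^j=J_\sigma z^j-a^j$ with $z^j$ admissible. Choose this $w^j$, and fix the slopes at level $j$ according to the signs of $z^j$. This completes the induction.

Finally, put $w^{k+1}:=\Phi(\pm e_N)$, which is supported on the ports $N-1$ and $N$, and
$$z^\pm:=\sum_{j=1}^k\varepsilon_jz^j\pm\varepsilon_{k+1}e_N.$$
At an index $i$ of level $j\le k$, the vectors $z^1,\dots,z^{j-1}$ vanish and $z_i^j\ne0$. So $z_i^\pm$ has the sign of $z_i^j$, and $g(z_i^\pm)=\sigma_iz_i^\pm$. It follows that
$$\Phi(z^\pm)=\sum_{j=1}^{k+1}\varepsilon_j(a^j+w^j).$$
Hence the two inputs $E(\Phi(z^\pm))+\varepsilon_{k+2}\xi$ reach the same leaf.

This conclusion involves the signs of finitely many polynomials in the $\varepsilon_j$. These signs are preserved if we substitute positive real numbers for $\varepsilon_1,\dots,\varepsilon_{k+1}$ successively, each sufficiently small, and then any sufficiently small $\eta>0$ for $\varepsilon_{k+2}$. □

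We can now prove the main result.

**Proposition 3.5.** *Let all $h_i=1$ and $\rho=(n/\log n)^{1/k}\ge100$. For every $k$-stage test of degree at most $n^{\rho/100}$ there are $d^+,d^-\in\mathcal D$ that reach the same leaf, such that*

*(i) for $d^+$, the program (1) is well-posed, its solution is nondegenerate, and $F$ is regular there;*

*(ii) for $d^-$, the program (1) has infinitely many solutions.*

**Proof.** Put $\theta:=\rho/100\ge1$ and $D:=n^\theta$. Since $n/\log n\ge100$, we have $n>512$. Choose
$$m_1=2,\quad b_1=\lceil2\theta\log n\rceil+1,\qquad m_j=\big\lceil n^{(j-1)/(2k)}\big\rceil,\quad b_j=\Big\lceil\frac{4\theta k}{j-1}\Big\rceil+1\quad(2\le j\le k).$$
Then $m_j\ge2$ and $(m_j+1)^{b_j-1}>n^{2\theta}=D^2$ for all $j$.

We estimate $N$. We have $b_1m_1\le6\theta\log n$. For $j\ge2$ we have $b_j+1\le7\theta k/(j-1)$, and $m_j\le2\rho^{j-1}$ because $\sqrt n\le n/\log n$. Moreover,
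$$\prod_{i=2}^k\frac{k}{i-1}=\prod_{i=1}^{k-1}\Big(1+\frac1i\Big)^i\le \mathrm e^{k-1}.$$
The factors on the left decrease with $i$, so every final segment of that product has geometric mean at most $\mathrm e$. Hence, for $j\ge2$,
$$\prod_{i=j}^k(b_i+1)\le(7\mathrm e\theta)^{k-j+1}\le(\rho/5)^{k-j+1}.$$
Now (6) gives
$$N-1\le6\theta\rho^{k-1}\log n+2\rho^k\sum_{r\ge1}5^{-r}=0.06\,n+\frac{n}{2\log n}<\frac n8.$$
In particular $n\ge4N+7$. Apply Lem. 3.4 with $\xi=0$ to the maps of Lem. 2.2(i), and put $d^\pm=E(\Phi(z^\pm))$. For small $z^\pm$ these data lie in the open cone $\mathcal D$. The assertions follow from Lem. 2.2(i) and (3). □

For $k=1$ and large $n$, any Boolean combination of polynomial inequalities that describes one of the properties in (3) on $\mathcal D$ thus has total degree greater than $2^{n/100}$. At the other extreme, a test for one of them of degree at most $n^\gamma$, $\gamma\ge1$, needs
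$$k>\frac{\log(n/\log n)}{\log(100\gamma)}$$
stages.

The data in Prop. 3.5 lie in a proper affine subspace. The next result shows that the difficulty is caused neither by exceptional data nor by ill-conditioning.

**Proposition 3.6.** *Under the assumptions of Prop. 3.5, every $k$-stage test of degree at most $n^{\rho/100}$ sends two nonempty open sets $\mathcal U^+,\mathcal U^-\subset\mathcal D$ with the following properties to a single leaf. On both sets the solution $p$ is unique and nondegenerate, and the matrices in $\partial_BF(p)$ have their eigenvalues in $[1/4,6]$. Moreover $p_{n-3}<0$ on $\mathcal U^+$ and $p_{n-3}>0$ on $\mathcal U^-$.*

**Proof.** Choose $\xi$ so that no nonzero polynomial of the test has a highest homogeneous part vanishing at $\xi$. Apply Lem. 3.4, with the parameters above, to the maps of Lem. 2.2(ii). For small $\eta>0$, no nonzero polynomial of the test vanishes at $E(\Phi(z^\pm))+\eta\xi$. So neighbourhoods of these two points reach the same leaf. If $\eta$ and the neighbourhoods are small enough, Lem. 2.2(ii) gives the remaining properties. □

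## 4 Upper bound

In this section the mesh is arbitrary. We show that for fixed data a run of $\ell$ mesh intervals has only $O(\ell^2)$ relevant patterns, whatever happens outside it. Each stage of the test then combines the lists of patterns of several adjacent runs.

To remove degeneracy we perturb $q$. For $\epsilon>0$, the strictly convex function $q(-x,-y)+\epsilon(2x^2+xy+2y^2)$ has the partial derivatives
$$A(x,y)=(\psi(x)+y)_++\epsilon(4x+y),\qquad B(x,y)=(x+\psi(y))_++\epsilon(x+4y).$$
A *block* is a run of $\ell$ consecutive mesh intervals, which we number locally. An *$\epsilon$-trajectory* of the block is a vector $(u_0,\dots,u_\ell)$ with
$$h_iB(u_{i-1},u_i)+h_{i+1}A(u_i,u_{i+1})=d_i,\qquad 0<i<\ell.\tag{9}$$
No boundary conditions are imposed. Indicators and patterns are defined as in Sec. 2.

The maps $A(x,\cdot)$ and $B(\cdot,y)$ are increasing bijections of $\mathbb R$. So any two consecutive entries determine a trajectory, and $(u_0,u_1)\in\mathbb R^2$ parametrizes the trajectories continuously and piecewise affinely.

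**Lemma 4.1.** *For fixed $d$ and $\epsilon>0$, the trajectories of a block of $\ell$ intervals have at most $36\ell^2$ patterns.*

**Proof.** We first show that two distinct trajectories agree in the value of at most one indicator. Write $\Delta$ for differences between them, and $A_i,B_i$ for the values of $A,B$ at $(u_{i-1},u_i)$. By (9), the formulas
$$\beta_i=h_i\,\Delta B_i\,\Delta u_i,\qquad \beta_{i-1}=-h_i\,\Delta A_i\,\Delta u_{i-1}\qquad(1\le i\le\ell)$$
define $\beta_0,\dots,\beta_\ell$ consistently. Since $(\Delta u_{i-1},\Delta u_i)\ne0$, strict convexity gives $\beta_0<\beta_1<\dots<\beta_\ell$.

If $\Delta u_i=0$, then $\beta_i=0$. Suppose instead that $\Delta c_i=0$, and write $(x,y)=(u_{i-1},u_i)$. We may assume $\Delta x>0$, and then $-2\Delta x\le\Delta y\le-\Delta x/2$. Hence
$$\Delta A_i=\epsilon(4\Delta x+\Delta y)>0.$$
Along a level curve of $\psi(x)+y$, the function $x+\psi(y)$ has derivative $1-\psi'(x)\psi'(y)$ with respect to $x$. This is nonpositive unless $x,y<0$, in which case $x+\psi(y)<0$. So $(x+\psi(y))_+$ is nonincreasing along the curve, and
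$$\Delta B_i\le\epsilon(\Delta x+4\Delta y)<0.$$
Thus $\Delta c_i=0$ implies $\beta_{i-1}<0<\beta_i$. A strictly increasing sequence meets or passes zero at most once, which proves the assertion.

It follows that any two of the $M=2\ell+1$ indicators define an injective, continuous, piecewise affine map $\mathbb R^2\to\mathbb R^2$. Its image is open by invariance of domain, and closed as a finite union of polyhedra. Hence the map is a homeomorphism.

There are therefore at most $M^2/2$ points at which two or more indicators vanish. The zero set of one indicator is homeomorphic to a line, and the other indicators cut it into at most $M$ arcs. So at most $M^2$ patterns have exactly one zero.

A pattern without zeros is taken on an open set. The plane with finitely many points removed is connected, so this set has a boundary point at which exactly one indicator vanishes. The pattern arises from the pattern of that point by replacing the zero by a sign. There are thus at most $2M^2$ such patterns. The total is at most $4M^2\le36\ell^2$. □

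Call a pattern of a block *persistent* for $d$ if some $\epsilon$-trajectory has this pattern for every sufficiently small $\epsilon>0$. By Lem. 4.1 there are at most $36\ell^2$ persistent patterns.

**Lemma 4.2.** *For each pattern of a block of $\ell$ intervals there are $O(\ell^5)$ real linear forms in $d$ whose signs determine whether it is persistent. A pattern that is not persistent occurs for no sufficiently small $\epsilon$.*

**Proof.** Once the pattern is prescribed, (9) is a linear recurrence with positive off-diagonal coefficients. After multiplication by a positive denominator, each indicator is a linear form in $(u_0,u_1,d)$ whose coefficients are polynomials in $\epsilon$ of degree $O(\ell)$. The pattern occurs exactly when the resulting $O(\ell)$ weak or strict inequalities have a solution $(u_0,u_1)$.

Eliminate these two unknowns by the Fourier–Motzkin method. Their coefficients do not depend on $d$ and have constant signs for small $\epsilon$. We obtain $O(\ell^4)$ inequalities that are linear in $d$ and polynomial of degree $O(\ell)$ in $\epsilon$. For small $\epsilon$, each is decided by its first nonzero coefficient as a polynomial in $\epsilon$, or by the vanishing of all its coefficients. These coefficients are the required forms. □

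**Proposition 4.3.** *There is an absolute constant $C$ such that, for every mesh and every $k\ge1$, some $k$-stage test with at most $n^{C\rho}$ linear forms per stage does the following for all $d\in\mathbb R^{n-1}$. It decides whether (1) has a solution, and if so it returns a matrix $R$ for which $-Rd$ is a solution, together with the pattern of that solution. It also decides each property in (3).*

**Proof.** We start with the single intervals as blocks. Their patterns do not depend on $d$. At stage $j$ we join consecutive blocks in groups of $r_j$, the last group possibly being smaller, where
$$r_1=\lceil\rho\log n\rceil,\qquad r_j=\lceil\rho\rceil\quad(j\ge2).$$
Since $r_1\cdots r_k\ge n$, one block remains after stage $k$.

Suppose that the persistent patterns of the current blocks are known. A persistent pattern of a joined block restricts to a persistent pattern of each part. This leaves at most $36^{r_1}$ candidates per block at the first stage, and at most $(36n^2)^{r_j}$ at a later stage. Both numbers are $n^{O(\rho)}$. Testing the forms of Lem. 4.2 for all candidates gives the persistent patterns of the joined blocks. As $\rho\ge1$, this takes $n^{O(\rho)}$ forms.

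For the whole mesh, the trajectories with $u_0=u_n=0$ are the stationary points of
$$12L(-u)+\tfrac{\epsilon}{2}\,u^THu,$$
where $H$ is a positive definite matrix depending only on the mesh. There is exactly one, say $u^\epsilon$. So exactly one persistent pattern $\pi$ has zeros at $u_0$ and $u_n$, and for small $\epsilon$
$$u^\epsilon=(V_\pi+\epsilon H)^{-1}d.$$
Here $V_\pi$ is the positive semidefinite matrix assembled from the Hessians of the pieces of $q$ selected by $\pi$, with ties broken by a fixed rule. Simultaneous diagonalization gives
$$(V_\pi+\epsilon H)^{-1}=\epsilon^{-1}S_\pi+R_\pi+O(\epsilon).$$

If (1) has a solution $-u^*$, then $(u^\epsilon)^THu^\epsilon\le(u^*)^THu^*$. So $u^\epsilon$ is bounded and $S_\pi d=0$. Conversely, if $S_\pi d=0$, then $u^\epsilon\to R_\pi d$, and the limit of (9) shows that $R_\pi d$ solves (4).

At stage $k$ we therefore also test the following forms, for every candidate $\pi$ with zeros at both ends:

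- the components of $S_\pi d$;
- the forms $u_i$, $2u_{i-1}+u_i$ and $u_{i-1}/2+u_i$ for $u=R_\pi d$.

These are $O(n)$ further forms per candidate. Their signs for the persistent $\pi$ decide solvability and give the pattern of a solution. By Lem. 2.1 this pattern decides uniqueness. If the solution is not unique or does not exist, all properties in (3) fail. If it is unique, Lem. 2.1 decides the other two properties as well. □

We close with two remarks.

(i) Coerciveness is much easier to describe than the properties in (3). The function $L$ is coercive exactly when $d^Tp>0$ for every nonzero $p$ in the pointed cone on which all indices are degenerate. An extreme ray of this cone is supported on an interval of indices, and each neighbouring pair in its support satisfies $p_i+2p_{i-1}=0$ or $2p_i+p_{i-1}=0$. Otherwise two parts of it could be rescaled independently. So the ray is spanned by a vector $(2,-1,2,\dots,-1,2)$ padded with zeros, and one stage of $O(n^2)$ linear forms suffices. The different forms of the coerciveness and regularity conditions in [12] thus reflect an exponential gap between the two questions.

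(ii) Since $F(p)=Vp$ for $V\in\partial_BF(p)$, the Newton step (2) is $p^+=-V^{-1}d$. Its pattern is determined by $3n$ linear forms in $d$. Consider any method that solves at most $n^\gamma$ nonsingular systems $Vp=-d$ per iteration, for a fixed $\gamma$, and selects the matrices by an arbitrary deterministic rule from the patterns seen so far. Then $k$ iterations, followed by a check of the residuals, form a $(k+1)$-stage test of degree $O(n^{\gamma+1})$. By Prop. 3.6, every such method needs $\Omega(\log n)$ iterations to reach the solution on some open set of data in $\mathcal D$. On this set the mesh is equidistant, the solution is nondegenerate, and the Hessians at the solution have condition number at most 24.
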